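# An Optimal Post-Processing Rule for Adversarially Trained Multiclass Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which convex surrogate losses make adversarial training Bayes consistent, after post-processing, when there are three or more classes. They are exactly the losses whose conditional Bayes risk agrees with that of the 0-1 loss, up to scale and a linear term, wherever no label holds a majority. For all of them, a fixed randomized threshold gives a linear, distribution-free bound on the excess robust error. For every other convex loss, no post-processing rule is consistent, even one fitted to the true distribution. In contrast to the binary case, cross-entropy is of the second kind. A randomized threshold brings it within a factor $3/2$ of the optimal robust error, and this factor is the best possible as the number of classes grows.

## 1 Introduction

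**Background.** Adversarial training is the standard defense against test-time perturbations (Madry et al., 2018). It minimizes the worst-case value of a surrogate loss, usually cross-entropy, although the quantity of interest is the worst-case error. Without an adversary, classical theory says when minimizing the first also minimizes the second (Bartlett et al., 2006; Tewari and Bartlett, 2007). An adversary couples the predictions at different inputs, so that theory no longer applies.

The case of two classes is well understood. No convex margin loss is consistent when its score is thresholded at zero (Meunier et al., 2022). For losses such as the logistic loss, however, the defect can be repaired after training by moving the threshold (Li and Telgarsky, 2023). Extending adversarial surrogate risk bounds beyond two classes is posed as an open problem by Frank (2025). We solve it for convex surrogates with post-processing.

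Let $\mathcal X=\mathbb R^d$ carry any norm, and let $B(x)$ be the closed ball of radius $\epsilon>0$ around $x$. Let $(\mathbf x,\mathbf y)$ have distribution $P$ on $\mathcal X\times[K]$, where $K\ge3$ throughout. A classifier is a map $h$ from $\mathcal X$ to the probability simplex $\Delta_K$. It is *deterministic* if its values are vertices of the simplex. A surrogate is a map $\ell:\mathcal V\to[0,\infty)^K$ on a nonempty set of scores $\mathcal V\subseteq\mathbb R^m$, and a model is a map $f:\mathcal X\to\mathcal V$. The robust error and the adversarial surrogate risk are
$$
R(h)=\mathbb E\sup_{x'\in B(\mathbf x)}\big(1-h_{\mathbf y}(x')\big),\qquad R_\ell(f)=\mathbb E\sup_{x'\in B(\mathbf x)}\ell_{\mathbf y}(f(x')).
$$
Write $R^\star$ and $R_\ell^\star$ for their infima, and $R^\star_{\rm det}\ge R^\star$ for the infimum of $R$ over deterministic classifiers. A post-processing rule, or *decoder*, is a map $\psi:\mathcal V\to\Delta_K$.

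**Definition 1 (Repairable Loss).** *A surrogate $\ell$ is repairable if, for every finitely supported $P$ and every sequence of models with $R_\ell(f_n)\to R^\star_\ell$, there are decoders $\psi_n$ such that*
$$\limsup_{n\to\infty} R(\psi_n\circ f_n)\le R^\star_{\rm det}.$$

This requirement is deliberately weak. The decoders may randomize, may depend on $P$ and $f_n$, and need only compete with deterministic classifiers.

Our main result characterizes the repairable convex surrogates. It also shows that whenever any repair exists, one explicit rule achieves much more. The rule needs no data, works for every $P$, and competes with $R^\star$ at a linear rate. It is the randomized threshold, or *ramp*, that Alabdulmohsin and Lucic (2021) derived for enforcing statistical parity. We prove that the randomization and its linear shape are both forced.

Cross-entropy fails the characterization, and we quantify the failure. A narrow ramp makes it consistent when no input can be reached from three classes. In general, a wide ramp attains $\frac32R^\star$, and no decoder can guarantee a factor below $\frac32-\frac1{4K-6}$ when $d\ge2$.

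**Remark.** As is usual for randomized classifiers (Pinot et al., 2020; García Trillos et al., 2023), the attacker knows $h$ but not the outcome of its coin. Our results concern population risks over all measurable models. They do not address restricted model classes, optimization, or surrogates that are not convex in the sense of Section 3.

## 2 Related Work

Earlier work falls into three groups: (1) consistency under attack, (2) optimal multiclass robust classifiers, and (3) comparisons of losses through their Bayes risks.

Bao et al. (2020) and Awasthi et al. (2021) showed that convex losses can fail under attack for restricted model classes. For unrestricted binary models, Meunier et al. (2022) ruled out convex margin losses, and Frank and Niles-Weed (2023) characterized the consistent margin losses. Frank (2024, 2025) added conditions for individual distributions and rates of convergence. The multiclass bounds of Awasthi et al. (2022) contain additive minimizability gaps, so they do not by themselves give consistency. Closest to our work is Li and Telgarsky (2023). For two classes and the logistic loss, they bound the excess robust error of the best threshold by a multiple of the square root of the excess surrogate risk. We show that no such bound exists for three classes, and we recover one for any $K$ when classes collide only in pairs.

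García Trillos et al. (2023) expressed $R^\star$ through multimarginal optimal transport, and Dai et al. (2023) expressed it as a linear program on a conflict hypergraph. These works identify the optimal value. We ask which training losses lead to it.

Without an adversary, Duchi et al. (2018) characterized when two losses select the same data representation through an affine relation between their Bayes risks. Gopalan et al. (2026) used entropies to characterize optimal rounding factors between losses. Our condition is also an affine relation between Bayes risks, but it is imposed on only part of the simplex.

The idea we build on is due to Alabdulmohsin and Lucic (2021). They observed that hard thresholds can be inconsistent under a fairness constraint. They regularized the linear objective over randomized predictions with a quadratic term, and obtained a ramp whose position is a dual variable. Here the predictions are coupled by an attacker instead of a constraint, and the same ramp turns out to be the right rule.

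## 3 Optimal Algorithm for Robust Classification

**Notation.** Random variables are in boldface, and $e_y$ is the $y$-th standard basis vector. Let $[a]^+=\max\{0,a\}$ and $\operatorname{clip}(a)=\min\{1,[a]^+\}$. Clipping and inequalities apply to vectors coordinatewise. All sets and maps are Borel. Suprema over balls are then universally measurable, and expectations use the completion of $P$. We write $\mathcal E_\ell(f)=R_\ell(f)-R^\star_\ell$ and
$$
S=\operatorname{closure}\{t\in\mathbb R^K: t\ge\ell(v)\text{ for some }v\in\mathcal V\},\qquad H(\eta)=\inf_{v\in\mathcal V}\eta\cdot\ell(v)=\inf_{t\in S}\eta\cdot t
$$
for $\eta\ge0$. We call $\ell$ *convex* if $S$ is convex. This holds whenever $\mathcal V$ and every $\ell_y$ are convex, and it does not depend on how the scores are parametrized.

**Algorithm.** With two classes, one threshold on the optimal score separates the inputs that should receive each label. With three, the same score can call for different decisions in different places.

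**Example 1 (Cross-entropy discards information).** Let $d=\epsilon=1$ and $K=3$. Models output probability vectors, and masses are in units of $1/30$:

| Location | $-3/2$ | $0$ | $3/2$ | $10$ |
|---|---|---|---|---|
| Masses of labels $1,2,3$ | $(0,3,3)$ | $(8,0,0)$ | $(0,6,0)$ | $(4,3,3)$ |

An attacker can split the mass at $0$ evenly between $-1$ and $1$, and move the masses at $\pm3/2$ to $\pm1$. This leaves $(4,3,3)$ at both $-1$ and $10$, and $(4,6,0)$ at $1$. No model has adversarial cross-entropy below the conditional entropy of these moved masses. The model equal to $(.4,.6,0)$ on $[0,5]$ and to $(.4,.3,.3)$ elsewhere attains that value. Hence every minimizer agrees with it at $-1$, $1$ and $10$.

Given any decoder, put $q=\psi_1(.4,.3,.3)$ and $q'=\psi_1(.4,.6,0)$. The mass it classifies robustly is at most
$$6(1-q)+4q+8\min\{q,q'\}+6(1-q')\le12 .$$
Predicting label 2 to the left of $5$ and label 1 to the right achieves $13$.

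The following property rules out this behavior. Say that $\eta\in\Delta_K$ has *no majority* if $\max_y\eta_y\le1/2$.

**Definition 2 (Flat Loss).** *A surrogate is flat, with parameters $\beta\in\mathbb R^K$ and $\gamma>0$, if*
$$H(\eta)=\beta\cdot\eta-\gamma\max_y\eta_y\qquad\text{for every }\eta\in\Delta_K\text{ with no majority}.\tag{1}$$

The parameters are unique. Indeed, the vectors with no majority and largest entry $\eta_y$ span $\mathbb R^K$, so $H$ determines each $\beta-\gamma e_y$. With two classes, only one vector would have no majority, and (1) would be no restriction.

> **Algorithm 1: Ramp decoder**
>
> **Input:** the score $v=f(x)$ of a trained model.
>
> **Threshold:** For a flat loss, set
> $$r_y=\operatorname{clip}\big((\beta_y-\ell_y(v))/\gamma\big).\tag{2}$$
> For cross-entropy, with $v\in\Delta_K$ and a chosen width $\gamma\in(0,\frac12]$, set
> $$r_y=\operatorname{clip}\big((v_y-\lambda)/\gamma\big),\qquad\lambda=(1-\gamma)/2.\tag{3}$$
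> **Prediction:** Output $y$ with probability $\psi_y(v)=r_y+\big(1-\sum_jr_j\big)/K$.

Quadratic regularization also produces a flat loss. The maximizer of $q\cdot v-(\gamma/2)\|q\|_2^2$ over $q\in\Delta_K$ is $q_y=[v_y-\lambda(v)]^+/\gamma$, which is the sparsemax map of Martins and Astudillo (2016). The dual variable $\lambda(v)$ solves $\sum_y[v_y-\lambda]^+=\gamma$. Use the unclipped ramp as the loss on $\mathcal V=\mathbb R^K$:
$$
\ell_y(v)=\gamma+\lambda(v)-v_y,\qquad\lambda(v)=\max_{\emptyset\ne A\subseteq[K]}\frac{\sum_{j\in A}v_j-\gamma}{|A|}.\tag{4}
$$
This loss is convex and satisfies $\ell_y(v)\ge\gamma(1-q_y)$, with equality when $v\in\gamma\Delta_K$. Thus $H(\eta)=\gamma(1-\max_y\eta_y)$, and (2) returns $q$. The loss (4) is due to Fathony et al. (2016), who derived it in a setting without input perturbations.

## 4 Theoretical Analysis

We begin with the guarantee for flat losses.

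**Theorem 1 (Correctness).** *Let $\ell$ be convex and flat with parameters $(\beta,\gamma)$. Then Algorithm 1 with rule (2) defines a decoder $\psi$, and for every distribution $P$ and every model $f$,*
$$R(\psi\circ f)-R^\star\le\mathcal E_\ell(f)/\gamma .$$

*Proof.* See Appendix A. We split each loss value into the part inside the ramp and the part outside it. Flatness lets us replace the inner part by any competing classifier and still obtain an achievable loss vector. Both parts are monotone in the loss, so the replacement survives the attacker's supremum. ∎

The converse shows that no other convex loss can be repaired by any rule.

**Theorem 2 (Necessity).** *Fix any $d\ge1$, any norm and any $\epsilon>0$. Let $\ell$ be convex and repairable. Then:*

*(a) $\ell$ is flat.*

*(b) The decoders in Definition 1 cannot always be chosen deterministic.*

*(c) If a single decoder $\psi$ serves for all $P$ and all minimizing sequences, then $\psi(v)=p$ whenever $\ell(v)=\beta-\gamma p$ with $p\in\Delta_K$. That is, $\psi$ agrees with Algorithm 1 at these scores.*

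*Proof.* See Appendix B. Distributions built from pairs of overlapping balls force the probability of predicting $y$ to be a monotone function of $\ell_y$ alone. An induction on the number of tied labels then determines $H$ at every tie, and the ties generate all vectors with no majority. Cauchy's functional equation gives (b) and (c). ∎

Thus a convex surrogate is repairable **if and only if** it is flat.

**Cross-Entropy.** In the next theorem, $\mathcal V=\Delta_K$ and $\ell_y(v)=-\log v_y$, with the value $\infty$ allowed. Let $X_y$ be the closed set of inputs within distance $\epsilon$ of the support of class $y$. Let $C$ be the set of inputs lying in at least three of the sets $X_y$, and put $\tau=P(B(\mathbf x)\cap C\ne\emptyset)$.

**Theorem 3 (The Price of Cross-Entropy).** *Let $\psi^\gamma$ be Algorithm 1 with rule (3). For every $P$, $f$ and $\gamma\in(0,\frac12]$,*
$$R(\psi^\gamma\circ f)\le R^\star+2\gamma+\frac{\mathcal E_\ell(f)}{2\gamma}+\frac\tau2,\tag{5}$$
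$$R(\psi^{1/2}\circ f)\le\tfrac32R^\star+\sqrt{2\,\mathcal E_\ell(f)}.\tag{6}$$
*Conversely, let $d\ge2$ and $c<\frac32-\frac1{4K-6}$. There is a finitely supported $P$ with $R^\star_{\rm det}>0$ for which $R_\ell$ has minimizers, and $R(\psi\circ f)\ge c\,R^\star_{\rm det}$ for every minimizer $f$ and every decoder $\psi$.*

*Proof.* See Appendix C. The upper bounds compare $f$ with a model moved slightly toward a competing classifier. The lower bound strengthens Example 1. ∎

When $\tau=0$, tuning $\gamma$ in (5) gives an excess error of order $\sqrt{\mathcal E_\ell(f)}$. The failure of cross-entropy therefore requires collisions among three classes. Bound (6) holds regardless of such collisions. By comparison, the usual argmax rule can lose a factor of 2 along a minimizing sequence, even when only two labels occur (Meunier et al., 2022).

The obstruction is shared by differentiable losses in general.

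**Proposition 1.** *Let $\mathcal V=\mathbb R^m$, and let every $\ell_y$ be convex and differentiable. Suppose that $\eta\cdot\ell$ attains its minimum whenever all entries of $\eta$ are positive. Then $\ell$ is not flat, and hence not repairable.*

Appendix D contains the proof.

## 5 Application to Standard Losses

**A Simple Test.** Suppose that $H$ is invariant under permutations of the labels and that the loss is flat. By uniqueness, the entries of $\beta$ are equal. Padding with zeros when $K>3$, we obtain the necessary condition
$$H(\tfrac12,\tfrac12,0)=H(\tfrac12,\tfrac14,\tfrac14)<H(\tfrac13,\tfrac13,\tfrac13).$$

| Loss | $\ell_y(v)$ | The three values of $H$ | Repairable |
|---|---|---|---|
| Cross-entropy | $\log\sum_je^{v_j}-v_y$ | $\log2,\ \frac32\log2,\ \log3$ | No |
| Squared | $\lVert v-e_y\rVert_2^2$ | $\frac12,\ \frac58,\ \frac23$ | No |
| Weston and Watkins (1999) | $\sum_{j\ne y}[1+v_j-v_y]^+$ | $1,\ \frac32,\ 2$ | No |
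| Crammer and Singer (2001) | $\max_{j\ne y}[1+v_j-v_y]^+$ | $1,\ 1,\ 1$ | No |
| Lee et al. (2004) | $\sum_{j\ne y}[1+v_j]^+$, with $\sum_jv_j=0$ | $\frac K2,\ \frac K2,\ \frac{2K}3$ | Yes |
| Equation (4) | $\gamma+\lambda(v)-v_y$ | $\frac\gamma2,\ \frac\gamma2,\ \frac{2\gamma}3$ | Yes |

In the first two rows, $H$ is the Shannon entropy and $1-\|\eta\|_2^2$, respectively. In the third, $H(\eta)\ge2\sum_{i<j}\min\{\eta_i,\eta_j\}$. At the three test points this bound is attained by the zero-padded scores $(1,1,0)$, $(2,1,1)$ and $(1,1,1)$. In the fourth row, $H(\eta)=\min\{1,2(1-\max_y\eta_y)\}$. In the last two, $H$ is a positive multiple of $1-\max_y\eta_y$, so Theorem 1 applies.

**Flat Losses Can Be Curved Elsewhere.** The region in (1) cannot be enlarged. Take
$$\mathcal V=\Big\{v\in\mathbb R^K:\sum_{j\in A}v_j\le1\text{ whenever }|A|\ge2\Big\},\qquad\ell_y(v)=2-v_y+\sum_j\big([v_j-1]^+\big)^2 .$$
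If all $v_j\le1$, then $\eta\cdot v\le\max_y\eta_y$. If $v_i=1+s>1$, the best choice is $v_j=-s$ for all $j\ne i$. Optimizing over $s$ gives
$$H(\eta)=2-\max_y\eta_y-\big([\max_y\eta_y-\tfrac12]^+\big)^2.$$
This loss is repairable, and the identity in (1) fails at every $\eta$ with a majority.

## 6 Conclusion

With two classes, post-processing recovers the optimal robust classifier from the logistic loss. With three or more, this is possible for a convex loss exactly when its Bayes risk has the 0-1 form wherever no label holds a majority. A randomized threshold then suffices, and randomization cannot be avoided. For cross-entropy, the same rule limits the loss to a factor of $3/2$, the best constant that holds for all $K$. We have not determined the exact factor for each fixed $K$.

## A Proof of Theorem 1

### A.1 Geometry of Flat Losses

Let $U=(\beta-S)/\gamma$ and $\Phi(\eta)=\sup_{u\in U}\eta\cdot u$. The set $U$ is closed, convex and downward closed, so
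$$U=\{u:\eta\cdot u\le\Phi(\eta)\text{ for all }\eta\in\Delta_K\}.\tag{7}$$
Flatness says that $\Phi(\eta)=\max_y\eta_y$ when $\eta$ has no majority.

**Lemma 1.** *For every $u\in U$ and $q\in\Delta_K$:*

*(a) $\sum_{y\in A}u_y\le1$ whenever $|A|\ge2$, and $\sum_y\operatorname{clip}(u_y)\le1$.*

*(b) $q\in U$.*

*(c) $u-\operatorname{clip}(u)+q\in U$.*

*Proof.* (a) Apply (7) to the uniform distribution on $A$. If $u$ has at least two positive entries, taking $A$ to be their index set gives the second claim. Otherwise at most one clipped entry is nonzero, and it is at most 1.

(b) Fix $y$ and $\eta\in\Delta_K$. Let $\eta^0$ put mass $2/5$ on $y$ and spread the rest evenly. For small $\theta>0$, both $\eta^0$ and $\eta^\theta=(1-\theta)\eta^0+\theta\eta$ have no majority and have their largest entry at $y$. By convexity of $\Phi$,
$$(1-\theta)\eta^0_y+\theta\eta_y=\Phi(\eta^\theta)\le(1-\theta)\eta^0_y+\theta\,\Phi(\eta).$$
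Hence $\Phi(\eta)\ge\max_y\eta_y\ge\eta\cdot q$, and (7) applies.

(c) If $u_y\le1$ for all $y$, then $u-\operatorname{clip}(u)\le0$, and the claim follows from (b). Otherwise $u_i=1+s$ for some $i$ and $s>0$. By (a), $u_j\le-s$ for all $j\ne i$, so $\operatorname{clip}(u)=e_i$. We verify (7) in two cases.

- If $\eta_i\ge1/2$, then $\eta\cdot q\le\eta_i$. Hence $\eta\cdot(u-e_i+q)\le\eta\cdot u\le\Phi(\eta)$.
- If $\eta_i<1/2$, then $\eta\cdot(u-e_i)\le s(2\eta_i-1)\le0$, and $\eta\cdot q\le\Phi(\eta)$ by (b). ∎

### A.2 Bounding the Robust Error

Lemma 1(a) gives $\sum_yr_y\le1$, so $\psi$ is a decoder and $\psi\ge r$. Assume that $R_\ell(f)<\infty$, since otherwise there is nothing to prove. Fix a classifier $h$ and define
$$u(x)=\frac{\beta-\ell(f(x))}{\gamma},\qquad u'(x)=u(x)-\operatorname{clip}(u(x))+h(x).$$
By Lemma 1(c), $\beta-\gamma u'(x)\in S$ for every $x$.

Choose scores $v_1,v_2,\dots$ whose loss vectors are dense in $\ell(\mathcal V)$. Given $\delta>0$, let $f'(x)$ be the first $v_k$ such that $\ell_y(v_k)\le\beta_y-\gamma u'_y(x)+\delta$ for all $y$. Such a score exists by the definition of $S$, and $f'$ is Borel. Letting $\delta\to0$ in $R_\ell^\star\le R_\ell(f')$ gives
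$$R_\ell^\star\le\mathbb E\Big[\beta_{\mathbf y}-\gamma\inf_{B(\mathbf x)}u'_{\mathbf y}\Big].\tag{8}$$

Put $\mathbf m=\inf_{B(\mathbf x)}u_{\mathbf y}$. It is integrable, and $R_\ell(f)=\mathbb E[\beta_{\mathbf y}-\gamma\mathbf m]$. The functions $a\mapsto\operatorname{clip}(a)$ and $a\mapsto a-\operatorname{clip}(a)$ are both nondecreasing. (The second would not be for a hard threshold.) Therefore
$$
\mathbb E\operatorname{clip}(\mathbf m)\le1-R(\psi\circ f),\qquad\inf_{B(\mathbf x)}u'_{\mathbf y}\ge\mathbf m-\operatorname{clip}(\mathbf m)+\inf_{B(\mathbf x)}h_{\mathbf y}.
$$
Substituting into (8) yields $R^\star_\ell\le R_\ell(f)+\gamma\big(R(h)-R(\psi\circ f)\big)$. Taking the infimum over $h$ proves the theorem. ∎

## B Proof of Theorem 2

In this appendix, weight vectors $\eta$ need not be normalized, and their entries are positive unless stated otherwise. Define
$$\operatorname{top}(\eta)=\arg\max_y\eta_y,\qquad F(\eta)=\arg\min_{t\in S}\eta\cdot t,\qquad T=\bigcup_\eta F(\eta).$$
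Since $S\subseteq[0,\infty)^K$ is nonempty, closed and convex, each $F(\eta)$ is nonempty, compact and convex.

We will use the following *limit property*. If $\eta^n\to\eta$ and $t^n\in F(\eta^n)$, then $(t^n)$ is bounded and its limit points lie in $F(\eta)$. Both claims follow from $t^n\ge0$ and from $\eta^n\cdot t^n\le\eta^n\cdot t$ for all $t\in S$.

### B.1 Reduction to a Monotone Rule

**Lemma 2.** *There is a map $q:T\to\Delta_K$ such that:*

*(i) if $t\in F(\eta)$, then $q(t)$ is supported on $\operatorname{top}(\eta)$;*

*(ii) if $t,t'\in T$ and $t'_y\le t_y$, then $q_y(t')\ge q_y(t)$.*

*If the decoders can always be chosen deterministic, we may take every $q(t)$ to be a vertex. If a single decoder $\psi$ serves, then for any one score $v$ with $\ell(v)\in T$ we may take $q(\ell(v))=\psi(v)$.*

*Proof.* For each $t\in T$, choose scores $v_n(t)$ with $\ell_y(v_n(t))\le t_y+1/n$ for all $y$. Fix a finite list of pairs $(\eta^j,t^j)$ with $t^j\in F(\eta^j)$, and fix a unit vector $w$.

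For each triple $(j,k,y)$ with $t^k_y\le t^j_y$, including those with $k=j$, build a cluster around its own point $x$. The cluster has mass $\eta^j_i$ at $(x,i)$ for each $i\ne y$, and mass $\eta^j_y$ at $(x+\epsilon w,y)$. Define
$$f_n=v_n(t^j)\ \text{ on }B(x),\qquad f_n=v_n(t^k)\ \text{ on }B(x+\epsilon w)\setminus B(x).$$
The second set is nonempty because it contains $x+2\epsilon w$. Place the clusters so that balls from different clusters are disjoint, let $f_n$ be constant elsewhere, and normalize the masses to obtain $P$. We compute with unnormalized masses.

The point $x$ lies in every ball of its cluster, so every model pays at least $H(\eta^j)=\eta^j\cdot t^j$ on that cluster. Since $t^k_y\le t^j_y$, the model $f_n$ pays at most $\eta^j\cdot t^j+O(1/n)$. Hence $R_\ell(f_n)\to R^\star_\ell$.

Take decoders $\psi_n$ from Definition 1, and pass to a subsequence along which every $\psi_n(v_n(t^j))$ converges. Call the limit $q(t^j)$. The robustly classified mass in cluster $(j,k,y)$ converges to
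$$
\sum_{i\ne y}\eta^j_i\,q_i(t^j)+\eta^j_y\min\{q_y(t^j),q_y(t^k)\}\ \le\ \eta^j\cdot q(t^j)\ \le\ \max_i\eta^j_i.\tag{9}
$$
A deterministic classifier that is constant on each cluster attains the right-hand side in all clusters at once. By Definition 1, both inequalities in (9) must therefore be equalities in every cluster. Since $\eta^j_y>0$, this gives (i) and (ii) on the finite list.

Each instance of (i) or (ii) is a closed condition on $q$ in the compact product space $\Delta_K^T$. We have shown that any finitely many of them can be satisfied, so all of them can. For deterministic decoders, run the same argument in $\{e_1,\dots,e_K\}^T$. For a single decoder, take $v_n(\ell(v))=v$, include $\ell(v)$ in every list, and add the closed condition $q(\ell(v))=\psi(v)$. ∎

### B.2 Thresholds and Ties

Define
$$\alpha_y=\sup\{t_y:t\in T,\ q_y(t)=1\},\qquad\beta_y=\inf\{t_y:t\in T,\ q_y(t)=0\}.$$
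Both sets are nonempty by (i). By (ii), every element of the first is smaller than every element of the second. So $\alpha_y$ and $\beta_y$ are finite, and $\gamma_y=\beta_y-\alpha_y\ge0$.

Change coordinates to $u=\beta-t$ and regard $q$ as a function of $u$. Let $G(\eta)=\beta-F(\eta)$, which is the set of maximizers of $\eta\cdot u$ over $\beta-S$. By (ii), at every point of every $G(\eta)$,
$$
u_y>\gamma_y\ \Rightarrow\ q_y=1\ \Rightarrow\ u_y\ge\gamma_y,\qquad\quad u_y<0\ \Rightarrow\ q_y=0\ \Rightarrow\ u_y\le0.\tag{10}
$$
In particular, $u_y\le0$ whenever $y\notin\operatorname{top}(\eta)$.

**Lemma 3.** *The numbers $\gamma_y$ have a common value $\gamma$. If $A=\operatorname{top}(\eta)$ has at least two elements and $i\in A$, then some $u\in G(\eta)$ agrees with $\gamma e_i$ on $A$.*

*Proof.* **Two tied labels.** Let $A=\{i,j\}$, and consider the closed sets
$$Q^+=\{u:u_i\ge\gamma_i,\ u_j\le0\},\qquad Q^-=\{u:u_i\le\gamma_i,\ u_j\ge0\}.$$
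Lowering $\eta_j$ slightly makes $i$ the only top label, so $q=e_i$ at every maximizer. By (10) and the limit property, $G(\eta)$ meets $Q^+$. Exchanging $i$ and $j$ shows that $G(\eta)$ contains a point with $u_i\le0$ and $u_j\ge\gamma_j$. This point lies in $Q^-$.

On $G(\eta)$ we have $q_i+q_j=1$. If $u\in G(\eta)\setminus Q^-$, then $u_i>\gamma_i$ or $u_j<0$. In either case $q=e_i$, and so $u\in Q^+$. The connected set $G(\eta)$ is thus covered by two closed sets and meets both. It therefore meets their intersection, at a point with $(u_i,u_j)=(\gamma_i,0)$.

Next let $\eta'=\eta+e_i+e_j$, which has the same top labels. By what we just proved, some $u'\in G(\eta')$ has $(u'_i,u'_j)=(0,\gamma_j)$. Adding $\eta\cdot u\ge\eta\cdot u'$ and $\eta'\cdot u'\ge\eta'\cdot u$ gives
$$0\le(\eta'-\eta)\cdot(u'-u)=\gamma_j-\gamma_i.$$
Since $i$ and $j$ were arbitrary, all the $\gamma_y$ are equal.

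**More tied labels.** We use induction on $|A|$. Let $|A|\ge3$. For distinct $i,j\in A$, lower $\eta_j$ slightly, apply the induction hypothesis, and pass to the limit. This gives a point $u^{ij}\in G(\eta)$ that agrees on $A$ with $\gamma e_i-\kappa_{ij}e_j$ for some $\kappa_{ij}\ge0$.

Fix $i$. If $\kappa_{ij}=0$ for some $j$, we are done. Otherwise, let $\bar u\in G(\eta)$ be the average of the points $u^{ij}$ over $j\in A\setminus\{i\}$. Then $\bar u_i=\gamma$, and $\bar u$ is strictly negative on $A\setminus\{i\}$. Pick any $j\in A\setminus\{i\}$. For small $\theta>0$, the point $(1-\theta)\bar u+\theta u^{ji}\in G(\eta)$ is still strictly negative on $A\setminus\{i\}$. By (i) and (10), $q=e_i$ at this point, and so
$$(1-\theta)\gamma-\theta\kappa_{ji}\ge\gamma .$$
This forces $\gamma=\kappa_{ji}=0$. Then $u^{ji}$ vanishes on $A$, so it agrees there with $\gamma e_i$. ∎

### B.3 Flatness

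Applying Lemma 3 to $\eta=(1,\dots,1)$ shows that $\gamma e_i\in\beta-S$ for every $i$. Let $N_i$ be the set of $\eta\in[0,\infty)^K$ for which $\gamma e_i$ maximizes $\eta\cdot u$ over $\beta-S$. This is a closed convex cone.

Suppose that $\eta$ is positive and that $i$ is one of at least two top labels. The maximizer in Lemma 3 satisfies $u\le\gamma e_i$, so $\eta\in N_i$. By closedness, $N_i$ contains the indicator vector of every set $A\ni i$ with $|A|\ge2$.

Now let $\eta\in\Delta_K$ have no majority and largest entry $\eta_i$. Rescale it so that $\eta_i=1$. Its other entries then lie in the polytope
$$\Big\{\xi\in[0,1]^{K-1}:\sum_j\xi_j\ge1\Big\}.$$
A vertex of this polytope has at most one fractional entry. If it had one, the sum constraint would be tight, forcing that entry to be an integer. So the vertices are nonzero 0-1 vectors, and $\eta$ is a convex combination of the indicator vectors above. Hence $\eta\in N_i$, which is the identity (1).

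It remains to show that $\gamma>0$. If $\gamma=0$, then $\beta\in F(\eta)$ for every positive $\eta\in\Delta_K$ with no majority. Since $K\ge3$, one such $\eta$ has $\operatorname{top}(\eta)=\{1\}$ and another has $\operatorname{top}(\eta)=\{2\}$. This contradicts (i) at $t=\beta$, and proves part (a).

### B.4 Uniqueness of the Ramp

Return to the coordinates $t$, and let $q$ be any map given by Lemma 2. For $p\in\Delta_K$, Lemma 1(b) and (1) give $\beta-\gamma p\in F(1,\dots,1)$. By (ii), there are nondecreasing functions $g_y$ on $[0,1]$ such that
$$q_y(\beta-\gamma p)=g_y(p_y),\qquad\sum_yg_y(p_y)=1.$$
Moreover, $\beta-\gamma e_i\in F(\eta)$ for any positive $\eta\in\Delta_K$ with no majority and $\operatorname{top}(\eta)=\{i\}$. By (i), $g_y(0)=0$ and $g_y(1)=1$ for every $y$.

Take distinct labels $i,j,k$ and numbers $a,b\ge0$ with $a+b\le1$. Comparing the vectors $ae_i+be_j+(1-a-b)e_k$ and $(a+b)e_i+(1-a-b)e_k$ gives
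$$g_i(a)+g_j(b)=g_i(a+b).$$
Setting $a=0$ shows that all the $g_y$ coincide. An additive, nondecreasing function on $[0,1]$ with value 1 at 1 is the identity. Therefore $q(\beta-\gamma p)=p$ for all $p\in\Delta_K$. The last two statements of Lemma 2 now give parts (b) and (c). ∎

## C Proof of Theorem 3

Write $g(a)=\operatorname{clip}((a-\lambda)/\gamma)$ with $\lambda=(1-\gamma)/2$. If at least two entries of $v\in\Delta_K$ exceed $\lambda$, then $\sum_yg(v_y)\le(1-2\lambda)/\gamma=1$. Otherwise the sum is at most 1 by clipping. So $\psi^\gamma$ is a decoder.

For the upper bounds, abbreviate $\mathcal E=\mathcal E_\ell(f)$ and assume that it is finite. Fix a classifier $h$ and put
$$\mathbf q=\inf_{B(\mathbf x)}f_{\mathbf y},\qquad\mathbf a=\inf_{B(\mathbf x)}h_{\mathbf y}.$$
Then $\mathbf q>0$ almost surely, and
$$R_\ell(f)=-\mathbb E\log\mathbf q,\qquad R(h)=1-\mathbb E\,\mathbf a,\qquad R(\psi^\gamma\circ f)\le1-\mathbb E\,g(\mathbf q).\tag{11}$$

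### C.1 The Narrow Ramp

The function $k(a)=a-\gamma g(a)$ is nondecreasing on $[0,1]$. It satisfies $0\le k(a)\le a$ and $k(a)+k(1-a)=1-\gamma$, and it is positive for $a>0$. Define
$$f'_y(x)=\mathbb I\{x\in X_y\}\,\frac{k(f_y(x))+\gamma h_y(x)}{1+\gamma\,\mathbb I\{x\in C\}}.$$
Outside $C$, at most two labels contribute, and their values of $k$ sum to at most $1-\gamma$. Inside $C$, the numerators sum to at most $1+\gamma$. Hence $\sum_yf'_y\le1$ everywhere, and spreading the remaining mass evenly turns $f'$ into a model.

Let $\mathbf z=\mathbf a-g(\mathbf q)\in[-1,1]$ and $\mathbf b=k(\mathbf q)+\gamma\mathbf a=\mathbf q+\gamma\mathbf z>0$. Almost surely $B(\mathbf x)\subseteq X_{\mathbf y}$. Using $\log(1+\gamma)\le\gamma$, we get $R_\ell^\star\le-\mathbb E\log\mathbf b+\gamma\tau$. Since $\log a\ge1-1/a$,
$$\mathcal E+\gamma\tau\ \ge\ \mathbb E\log(\mathbf b/\mathbf q)\ \ge\ \gamma\,\mathbb E[\mathbf z/\mathbf b].$$

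- If $\mathbf z>0$, then $g(\mathbf q)<1$. Hence $k(\mathbf q)\le\lambda$ and $\mathbf b\le(1+\gamma)/2$.
- If $\mathbf z<0$, then $g(\mathbf q)>0$. Hence $\mathbf b\ge k(\mathbf q)\ge(1-\gamma)/2$.

As $\gamma\le1/2$, both cases give $\mathbf z/\mathbf b\ge2\mathbf z-4\gamma$, which also holds when $\mathbf z=0$. By (11),
$$R(\psi^\gamma\circ f)-R(h)\le\mathbb E\,\mathbf z\le2\gamma+\frac{\mathcal E}{2\gamma}+\frac\tau2 .$$
Taking the infimum over $h$ proves (5).

### C.2 The Wide Ramp

Now let $\gamma=1/2$, so that $g(a)=\operatorname{clip}(2a-\frac12)$. Bound (6) is trivial if $\mathcal E>1/2$, so assume otherwise. Let $\boldsymbol\rho=\min\{\mathbf a/\mathbf q,3\}$. We claim that
$$g(\mathbf q)\ge(3\mathbf a-\boldsymbol\rho)/2.\tag{12}$$
If $\boldsymbol\rho=3$, the right-hand side is nonpositive. Otherwise it is at most $[(3-1/\mathbf q)/2]^+$. We have $(3-1/\mathbf q)/2\le\min\{1,2\mathbf q-\frac12\}$ because $\mathbf q\le1$ and $4\mathbf q+1/\mathbf q\ge4$. This proves (12). By (11),
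$$R(\psi^{1/2}\circ f)\le\tfrac32R(h)+\tfrac12(\mathbb E\boldsymbol\rho-1).\tag{13}$$

At an exact minimizer, $\mathbb E[\mathbf a/\mathbf q]\le1$ is the familiar optimality condition of proportional fairness (Kelly et al., 1998). We need an approximate version. For $\theta\in(0,\frac12]$, comparing $f$ with the model $(1-\theta)f+\theta h$ gives
$$\mathcal E\ \ge\ \mathbb E\log\big(1+\theta(\boldsymbol\rho-1)\big)\ \ge\ \theta(\mathbb E\boldsymbol\rho-1)-2\theta^2 .$$
The last step uses $\log(1+a)\ge a-a^2$ on $[-\frac12,0]$ and $\log(1+a)\ge a-a^2/2$ for $a\ge0$. Take $\theta=\sqrt{\mathcal E/2}$, or let $\theta\to0$ if $\mathcal E=0$. This gives $\mathbb E\boldsymbol\rho-1\le2\sqrt{2\mathcal E}$. Substituting into (13) and taking the infimum over $h$ proves (6).

### C.3 Lower Bound

**Construction.** Let $w$ be a point of the unit ball with the largest Euclidean length, and put $L(x)=\langle x,w\rangle/\langle w,w\rangle$. On the unit ball, $L$ attains its maximum $1$ only at $w$, and its minimum $-1$ only at $-w$. Since $d\ge2$, there are distinct points $x_1,\dots,x_K\in B(0)$ with $L(x_y)=0$.

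Let $s=1/(2K-2)$, $\omega=1/(2K-4)$ and $\delta>0$. For $i\in\{1,2\}$ and $j\in[K]\setminus\{i\}$, define the probability vectors
$$\pi^0=\tfrac12(e_1+e_2),\qquad\pi^i=\tfrac12e_i+s\sum_{j\ne i}e_j,\qquad\pi^{ij}=(1-s)e_i+se_j .$$
For each $i\in\{1,2\}$, the cluster $A_i$ consists of:

- *inner* atoms $(x_y,y)$ of mass $(1+\delta)\pi^i_y$, for $y\in[K]$;
- *upper* atoms $(x_j+2\epsilon w,\,i)$ of mass $\delta(1-s)$, for $j\ne i$;
- one *lower* atom $(x_i-2\epsilon w,\,3-i)$ of mass $\delta/2$.

We have $|L|\le\epsilon$ on the inner balls, $L\ge\epsilon$ on the upper balls, and $L\le-\epsilon$ on the lower ball. By the choice of $w$, upper ball $j$ meets only inner ball $j$ among the inner balls, at the single point $z_j=x_j+\epsilon w$. This point lies in no other upper ball. The lower ball meets only inner ball $i$, at $z_i=x_i-\epsilon w$.

For each pair $(i,j)$ as above, the cluster $D_{ij}$ is a single location with label masses $\omega\pi^{ij}$. Translate all clusters far apart and normalize to obtain $P$. Each $D_{ij}$ has two labels at one location, so $R^\star_{\rm det}>0$.

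**The minimizers.** In $A_i$, move mass $\pi^i_y$ of inner atom $y$ to $0$ and its remaining mass to $z_y$. Move each upper and lower atom to its contact point. The label masses become $\pi^i$ at $0$, $\delta\pi^{ij}$ at $z_j$ for $j\ne i$, and $\delta\pi^0$ at $z_i$. Leave each $D_{ij}$ in place.

The adversarial risk of any model is at least its ordinary cross-entropy on the moved masses. By Gibbs' inequality, the latter is minimized exactly when the model outputs the normalized masses at each of these locations.

This lower bound is attained. Around $A_i$, output $\pi^{ij}$ on upper ball $j$ (taking the smallest $j$ on overlaps), $\pi^0$ on the lower ball, and $\pi^i$ elsewhere. Around $D_{ij}$, output $\pi^{ij}$. The loss of each atom is then constant on its ball. Hence minimizers exist, and every minimizer takes the values just listed at the contact points and at each $D_{ij}$.

**The decoders.** Fix a minimizer $f$ and a decoder $\psi$. Let $p_{ij}=\psi_j(\pi^{ij})$, and let $\bar p$ be the average of these $2K-2$ numbers. Attacking each inner atom at its contact point gives an error mass of at least
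$$\sum_{i=1}^2\Big[\tfrac12\big(1-\psi_i(\pi^0)\big)+s\sum_{j\ne i}(1-p_{ij})\Big]\ \ge\ \tfrac32-\bar p .$$
The clusters $D_{ij}$ contribute at least
$$\omega\sum_{i,j}\big[(1-s)p_{ij}+s(1-p_{ij})\big]=\omega\big[1+(2K-4)\bar p\big]=\omega+\bar p .$$
The total is at least $\frac32+\omega$. The deterministic classifier that predicts $i$ around $A_i$ and around every $D_{ij}$ has error mass $1+2\delta+\omega$. Therefore
$$\frac{R(\psi\circ f)}{R^\star_{\rm det}}\ \ge\ \frac{3/2+\omega}{1+2\delta+\omega}\ \xrightarrow{\ \delta\to0\ }\ \frac{3K-5}{2K-3}=\frac32-\frac1{4K-6}.$$
A sufficiently small $\delta$ completes the proof. ∎

## D Proof of Proposition 1

Suppose that $\ell$ is flat. Let $\eta$ put mass $2/5$ on label 1 and spread the rest evenly, and let $v$ minimize $\eta\cdot\ell$. On a relative neighborhood $N$ of $\eta$ in $\Delta_K$, we have $H(\eta')=\eta'\cdot(\beta-\gamma e_1)$.

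The function $\eta'\mapsto\eta'\cdot\ell(v)-H(\eta')$ is affine and nonnegative on $N$. It vanishes at the relative interior point $\eta$, so it vanishes on all of $N$. Thus $v$ minimizes $\eta'\cdot\ell$ for every $\eta'\in N$, and $\sum_y\eta'_y\nabla\ell_y(v)=0$.

Since $N$ spans $\mathbb R^K$, it follows that $\ell(v)=\beta-\gamma e_1$ and that $\nabla\ell_y(v)=0$ for every $y$. By convexity, $\inf\ell_2=\ell_2(v)=\beta_2$. But Lemma 1(b) gives $\beta-\gamma e_2\in S$, so $\inf\ell_2\le\beta_2-\gamma$, a contradiction. Hence $\ell$ is not flat, and by Theorem 2 it is not repairable. ∎
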